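# Optimal Stochastic Oracle Complexity of Convex-Concave Min-Max Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-max Stackelberg games model zero-sum interactions in which the leader's action constrains the follower's. For convex-concave games with a stochastic first-order oracle, Goktas, Prakash, and Greenwald state a complexity of $\tilde O(\varepsilon^{-2}\delta^{-2})$. Under the same assumptions, we compute an $(\varepsilon,\delta)$-Stackelberg equilibrium with $\tilde O(n^3\varepsilon^{-2})+O(\delta^{-2})$ oracle calls, where $n$ is the leader's dimension. The dependence on the accuracies is optimal up to logarithms, even for strongly convex marginal functions. We also prove that the optimal power of $n$ is the same as for minimizing a convex function from noisy values, and that any dimension-free guarantee requires $\tilde\Omega(\varepsilon^{-5})$ calls.

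## 1 Introduction

In robust optimization, market computation, and reach-avoid control, one player commits to an action that limits what the other can do. When their interests are opposed, the resulting problem is
$$\min_{x\in X}V(x),\qquad V(x)=\max\{f(x,y): y\in Y,\ g(x,y)\ge0\}.\tag{1}$$
In learning applications, $f$ and $g$ are available only through samples.

Goktas, Prakash, and Greenwald [1] study (1) when $V$ is convex and the follower's problem is concave. Their Theorem 1 states that nested stochastic gradient descent ascent (SGDA) finds an $(\varepsilon+\delta,\delta)$-Stackelberg equilibrium with $\tilde O(\varepsilon^{-2}\delta^{-2})$ gradient evaluations, or $\tilde O(\varepsilon^{-1}\delta^{-2})$ if $V$ is strongly convex. The costs multiply because the follower's problem is solved accurately at every step of the leader.

**Contributions.** We replace both products by the sum $\tilde O(n^3\varepsilon^{-2})+O(\delta^{-2})$, without assuming Lipschitz gradients (Theorem 1). For $\delta=\varepsilon$, the exponents $4$ and $3$ both fall to the optimal value $2$.

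Our method reduces the game to convex minimization from noisy values. We prove a converse reduction, which shows that this approach loses only logarithmic factors at high accuracy, including in its dependence on $n$ (Theorem 2).

For very large $n$, our bound exceeds those stated in [1]. Such a trade-off is unavoidable: neither exponent of [1] can be lowered without a dimension factor. In fact, a bound that depends only on diameters, smoothness, noise, and the norm of the multipliers must be $\tilde\Omega(\varepsilon^{-5})$ (Theorem 3).

## 2 Preliminaries

**Notation.** Vector norms are Euclidean, $\mathbb B$ is the unit ball, and $\|z\|_A^2=z^\top Az$. We write $z_+$ and $z_-$ for the componentwise positive and negative parts. The letters $C$ and $c$ denote large and small absolute constants. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors. We fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

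**Mathematical Concepts.** A *value oracle* for $F:X\to\mathbb R$ answers each query $x$ with a fresh unbiased estimate of $F(x)$ whose second moment is at most $1$. Its law may depend on $x$. In particular, $|F|\le1$.

Let $Q(X,\varepsilon)$ be the least number of queries with which a randomized algorithm finds an $\varepsilon$-minimizer with probability at least $2/3$, for every convex $(1/\operatorname{diam}X)$-Lipschitz $F$ and every value oracle for $F$.

## 3 Computing Equilibria under Coupled Constraints

A *min-max Stackelberg game* $(X,Y,f,g)$ has nonempty compact convex action spaces $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, an objective $f$, and a constraint function $g$ with values in $\mathbb R^d$. Its *marginal function* $V$ is given by (1), and $V^*=\min_XV$. The game is *uncoupled* if $g\equiv1$. By passing to its affine hull, we assume that $X$ has nonempty interior.

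**Stackelberg Equilibrium.** As in [1], $(x,y)$ is an $(\varepsilon,\delta)$-*Stackelberg equilibrium* (SE) if $\|g(x,y)_-\|\le\delta$ and $V(x)-\delta\le f(x,y)\le V^*+\varepsilon$. A random profile is an $(\varepsilon,\delta)$-SE *in expectation* if
$$\mathbb E(f(x,y)-V^*)_+\le\varepsilon,\qquad \mathbb E(V(x)-f(x,y))_+\le\delta,\qquad \mathbb E\|g(x,y)_-\|\le\delta .$$
This implies $\mathbb EV(x)-V^*\le\varepsilon+\delta$.

**Convex-Concave Games.** The hypotheses of [1, Theorem 1] imply the following.

**Assumption 1.**
1. $V$ is convex.
2. $f$ and $g$ are continuously differentiable, and concave in $y$.
3. For every $x\in X$, some $y\in Y$ has $g(x,y)>0$.
4. An oracle call at a point of $X\times Y$ returns fresh unbiased estimates of $f,\nabla f,g,\nabla g$. The last three have second moments at most $\sigma^2$.

Our upper bound allows the operator norm for $\nabla g$, and our lower bounds hold with the Frobenius norm.

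Let $\ell(y,\lambda;x)=f(x,y)+\langle\lambda,g(x,y)\rangle$. By Slater's condition and compactness, there is a finite $B$ such that the follower's problem has an optimal multiplier of norm at most $B$ at every $x$. Put
$$D=\operatorname{diam}(X\times Y),\qquad K=(1+\sigma)(1+B)(1+B+D).$$

**Computation.** Nested SGDA treats $\nabla_x\ell$ at a saddle point of $\ell(\cdot,\cdot\,;x)$ as a subgradient of $V$. This can fail.

**Example 1.** Let $X=[-1,1]$, $Y=[0,1]\times[-2,0]$, $f=xy_1+y_2$, and $g=x-y_2$. Then $V(x)=\max(x,0)+\min(x,0)=x$, and the hypotheses of [1, Theorem 1] hold. At $x=0$, the point $(y,\lambda)=(0,0)$ is an exact saddle point with $\nabla_x\ell=0$. Initialized there with an exact oracle, nested SGDA never moves, although $V(0)-V^*=1$.

That theorem therefore needs a further hypothesis, and we do not use it. We work with saddle *values*, which are accurate whenever the duality gap is small.

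**Algorithms.** Fix $(x^\circ,y^\circ)\in X\times Y$ and let $U=V-f(x^\circ,y^\circ)$. Running $N$ steps of SGDA on $\ell(\cdot,\cdot\,;x)$ gives a response $\bar y$ and an estimate $\hat U_N(x)$ of $U(x)$ (Lemma 1). Define the multilevel estimate
$$\hat U(x)=\hat U_1(x)+\sum_{j=1}^J2^jI_j\big(\hat U_{2^j}(x)-\hat U_{2^{j-1}}(x)\big),\qquad I_j\sim\mathrm{Bernoulli}(2^{-j}).\tag{2}$$
All runs and coins are independent, and level $j$ is run only if $I_j=1$. Accurate inner solves are thus rare.

**Algorithm 1 (Multilevel Value Descent).** Set $J=\lceil C\ln(2nK/\varepsilon)\rceil$.
1. Run a method for value oracles, such as Algorithm 2 in Appendix B, on the rescaled estimates (2). Repeat $J$ times to obtain $J$ candidates.
2. Score each candidate by the median of $\lceil CJ\rceil$ copies of $\hat U_N$, with $N=\lceil CK^2/\varepsilon^2\rceil$. Let $\hat x$ have the lowest score.
3. Run $\lceil CK^2/\min(\varepsilon,\delta)^2\rceil$ steps of SGDA at $\hat x$, and return $(\hat x,\bar y)$.

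**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon,\delta\in(0,1)$. Using a method that attains $Q$, Algorithm 1 returns an $(\varepsilon,\delta)$-SE in expectation after*
$$O\Big(J^2\,Q\Big(X,\frac{\varepsilon}{CK\sqrt J}\Big)+\frac{J^2K^2}{\varepsilon^2}+\frac{K^2}{\delta^2}\Big)$$
*oracle calls. Using Algorithm 2, the number of calls is*
$$O\Big(\frac{n^3K^2J^7}{\varepsilon^2}+\frac{K^2}{\delta^2}\Big).$$

The bounds depend on $m$ and $d$ only through $K$. As in [1], we count oracle calls rather than arithmetic operations.

## 4 Lower Bounds

Call a game *regular* if it satisfies Assumption 1 and the following quantities are at most a sufficiently large absolute constant: $\sigma$, $B$, $D$, the second moment of the estimate of $f$, and the Lipschitz constants of $\nabla f$ and of $\nabla\langle\lambda,g\rangle$ for $\|\lambda\|\le1$. Regular games satisfy the hypotheses of [1, Theorem 1]. The results below apply to all adaptive randomized algorithms.

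**Proposition 1.** *Computing an $(\varepsilon,\delta)$-SE in expectation requires $\Omega(\delta^{-2})$ calls on regular uncoupled games with $n=1$ and $1$-strongly convex $V$.*

Hence Theorem 1 is optimal up to logarithms for each fixed $n$ and all $\delta\le\varepsilon$. The next theorem concerns the dependence on $n$.

**Theorem 2.** *Let $r_0\mathbb B\subset X\subset\mathbb B$, $\varepsilon_0\in(0,1)$, and $\varepsilon\le(r_0\varepsilon_0/2n)^C$. Computing an $(\varepsilon,\varepsilon)$-SE in expectation on regular uncoupled games with leader space $X$ requires at least*
$$c\,Q(X,\varepsilon_0)\,\varepsilon_0^2/\varepsilon^2$$
*calls.*

Consider any family of such sets with $r_0\ge n^{-O(1)}$, and any $p\ge0$. Theorems 1 and 2 show that regular games can be solved with $\tilde O(n^p\varepsilon^{-2}+\delta^{-2})$ calls **if and only if** $Q(X,\varepsilon)=\tilde O(n^p\varepsilon^{-2})$.

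We do not determine the numerical value of this common exponent. Rajaraman and Han [2] show that minimizing a $1$-Lipschitz convex function on $\mathbb B$ from values with unit Gaussian noise takes $\tilde\Omega(n^{5/2}\varepsilon_0^{-2})$ queries at an inverse-polynomial accuracy $\varepsilon_0$. By Theorem 2, the games therefore require $\tilde\Omega(n^{5/2}\varepsilon^{-2})$ calls once $\varepsilon\le(2n)^{-C}$.

Our last bound also covers dimensions that are large relative to $1/\varepsilon$.

**Theorem 3.** *Let $\varepsilon\le c$, $160\varepsilon\le\mu\le1$, and $C\ln(1/\varepsilon)\le n\le1/(\mu\varepsilon)$. Computing an $(\varepsilon,\varepsilon)$-SE in expectation on regular games with $\mu$-strongly convex $V$ requires at least*
$$\frac{c\,n\min\{n,1/\mu\}}{\varepsilon^2\ln^2(1/\varepsilon)}$$
*calls. If $n\le1/\mu$, this holds for uncoupled games.*

Choosing $\mu$ and $n$ gives the following lower bounds for dimension-free guarantees.

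| Regular games | Parameters | Lower bound |
|---|---|---|
| Convex $V$, uncoupled | $\mu\asymp\varepsilon,\ n\asymp\varepsilon^{-1}$ | $\tilde\Omega(\varepsilon^{-4})$ |
| Convex $V$, coupled | $\mu\asymp\varepsilon,\ n\asymp\varepsilon^{-2}$ | $\tilde\Omega(\varepsilon^{-5})$ |
| Strongly convex $V$, coupled | $\mu=1,\ n\asymp\varepsilon^{-1}$ | $\tilde\Omega(\varepsilon^{-3})$ |

The coupled instances have $4n$ constraints and $B=2$, but a polynomially small Slater margin. They do not rule out bounds that depend on that margin or on $d$.

## 5 Application: Zero-Sum Markov Stackelberg Games

The policy gradient theorem of [1] views a Markov Stackelberg game as an instance of (1) over policy parameters. Suppose this instance satisfies Assumption 1, with one sampled trajectory per oracle call. Theorem 1 then computes an $(\varepsilon,\delta)$-SE of it, in expectation, from $\tilde O(n^3K^2\varepsilon^{-2})+O(K^2\delta^{-2})$ trajectories. Here $n$ counts only the leader's parameters, and payoffs are averaged over the initial state.

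## A Related Work

Goktas and Greenwald [3] study convex-concave min-max Stackelberg games with exact gradients, and [1] treats the stochastic setting. Without convexity of $V$, the problem is NP-hard [4]. Cao et al. [5] give stochastic rates for stationarity in that setting and exhibit spurious KKT points. Example 1 shows that such points occur even when $V$ is linear. Derivative-free outer loops have been used in bilevel optimization, for instance in [6].

Our inner solver is the saddle-point method of [7] with adaptive steps as in [8]. Estimate (2) uses multilevel Monte Carlo [9], which [10] applied to runs of stochastic gradient methods.

Algorithm 2 adapts the online Newton method and log-determinant analysis of [11, 12], together with the Minkowski extension in [12]. Those analyses assume sub-Gaussian noise, whereas (2) is heavy-tailed. We truncate the observations and recenter the extension at each iterate. The cubic exponent for value oracles is not new, and [13] obtains the exponent $2+1/\sqrt2$ for one-point feedback. Any such bound that holds for value oracles as defined here transfers to games through Theorem 1. We prove the cubic bound to keep the explicit rate self-contained.

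The lower bounds use rarely informative oracles as in [14] and the smoothing identity of [15]. The radial wall in Theorem 3 is inspired by [16, 17]. Our contribution there is to realize these obstructions as exactly convex marginal functions of smooth games whose gradients are observed.

## B Omitted Algorithm Details

**Algorithm 2 (Truncated Online Newton).** The input is a value oracle for $F$ and an accuracy $\varepsilon\in(0,1)$. Let $G=(F+3)/2\in[1,2]$, whose estimates have second moment at most $4$. By John's theorem, choose affine coordinates with $\mathbb B\subset X\subset n\mathbb B$. For a small absolute constant $c_0$, set
$$\theta=\frac{c_0\varepsilon}4,\quad L=20\ln\frac n\theta,\quad R=10^3nL^2,\quad \eta=\frac\theta n,\quad\beta=\frac{\eta}{4LR},\quad T=\Big\lceil\frac{c_0R^2n}{\theta^2}\Big\rceil .$$
Note that $L\ge\ln(11R/\theta)$. Start from $x_0=0$ and $A_0=I$. For $t=0,\dots,T-1$:

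1. Define $\kappa_t(\xi)=\min\{s\ge1:x_t+2A_t^{-1/2}\xi/s\in X\}$ and $w_t=1/\mathbb E\kappa_t(\xi)$, where $\xi\sim\mathcal N(0,I)$.
2. Draw $\xi$, obtain an estimate $\hat G$ of $G(x_t+A_t^{-1/2}\xi/\kappa_t(\xi))$, and put $W=w_t\kappa_t(\xi)\hat G$.
3. Put $\bar W=W$ if $\beta|W|(\|\xi\|^2+1)\le\frac12$, and $\bar W=0$ otherwise.
4. Put $M=\beta\bar W(\xi\xi^\top-I)$ and $A_{t+1}=A_t^{1/2}(I+M)A_t^{1/2}$.
5. Let $x_{t+1}$ be the $\|\cdot\|_{A_{t+1}}$-projection of $x_t-\eta\bar WA_{t+1}^{-1}A_t^{1/2}\xi$ onto $(1-\theta)X$.

Return $\frac1T\sum_{t<T}x_t$. Step 3 ensures $\|M\|_{\rm op}\le\frac12$, so every $A_t$ is positive definite.

## C Omitted Proofs

### C.1 The Follower's Problem

**Lemma 1.** *For any $x\in X$, with $3N$ oracle calls one can compute $\bar y\in Y$ and $\hat U_N(x)$ such that*
$$\|\hat U_N(x)-U(x)\|_{L^2}+\mathbb E|f(x,\bar y)-V(x)|+\mathbb E\|g(x,\bar y)_-\|\le CK/\sqrt N .$$

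*Proof.* Let $\Lambda=\{\lambda\ge0:\|\lambda\|\le2B+1\}$ and $D'=\operatorname{diam}(Y\times\Lambda)$. At $z_t=(y_t,\lambda_t)$, one call gives an unbiased estimate $\hat h_t$ of $h_t=(-\nabla_y\ell,\nabla_\lambda\ell)$ with $D'\|\hat h_t\|_{L^2}\le CK$. Take projected steps along $-\hat h_t$ with sizes $\eta_t=D'(\sum_{s\le t}\|\hat h_s\|^2)^{-1/2}$, staying put while this sum is zero. Telescoping gives, for every $z\in Y\times\Lambda$,
$$\sum_t\langle\hat h_t,z_t-z\rangle\le\frac{D'^2}{2\eta_N}+\frac12\sum_t\eta_t\|\hat h_t\|^2\le\frac32D'\Big(\sum_t\|\hat h_t\|^2\Big)^{1/2}.$$
Let $\zeta_t=h_t-\hat h_t$. Replacing $\hat h_t$ by $h_t$ changes the left side by at most $|\sum_t\langle\zeta_t,z_t-z_1\rangle|+D'\|\sum_t\zeta_t\|$, uniformly in $z$. Both martingale terms have $L^2$ norm at most $CK\sqrt N$. Since $\ell$ is concave in $y$ and affine in $\lambda$, the averages $(\bar y,\bar\lambda)$ have duality gap
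$$r=\max_{y\in Y}\ell(y,\bar\lambda)-\min_{\lambda\in\Lambda}\ell(\bar y,\lambda),\qquad\|r\|_{L^2}\le CK/\sqrt N .$$

Write $\nu=\|g(x,\bar y)_-\|$. The definition of $r$ gives $V(x)-f(x,\bar y)+(2B+1)\nu\le r$. An optimal multiplier gives $f(x,\bar y)\le V(x)+B\nu$. Hence $(B+1)\nu\le r$ and $|f(x,\bar y)-V(x)|\le r$.

Both $V(x)$ and $\ell(\bar y,\bar\lambda)$ lie between the two terms defining $r$, so they differ by at most $r$. It remains to estimate $\ell(\bar y,\bar\lambda)-f(x^\circ,y^\circ)$. For $p$ uniform on the segment from $(x^\circ,y^\circ)$ to $(x,\bar y)$, the quantity
$$\langle\widehat{\nabla f}(p),(x,\bar y)-(x^\circ,y^\circ)\rangle+\langle\bar\lambda,\hat g(x,\bar y)\rangle$$
is unbiased for it and has $L^2$ norm at most $CK$. Let $\hat U_N(x)$ be the average of $N$ fresh copies. ∎

### C.2 Minimization from Noisy Values

Fix an iteration of Algorithm 2 and drop the index $t$. Let
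$$\phi(\xi)=\mathbb E[W\mid\xi]=w\kappa(\xi)\,G\big(x+A^{-1/2}\xi/\kappa(\xi)\big).$$

**Lemma 2.** *The function $\phi$ is convex and $6$-Lipschitz, and $\|w\kappa\|_{L^4}\le7$.*

*Proof.* The perspective $\Gamma(\xi,s)=sG(x+A^{-1/2}\xi/s)$ is jointly convex on $\{s\ge\kappa(\xi)/2\}$. Since $1\le G\le2$, we have $\Gamma(\xi,\kappa/2)\le\kappa\le\Gamma(\xi,\kappa)$. Thus $\Gamma(\xi,\cdot)$ is nondecreasing on $[\kappa,\infty)$, and $\phi(\xi)=w\min_{s\ge\kappa(\xi)}\Gamma(\xi,s)$ is convex.

The function $\kappa$ is the maximum of $1$ and a gauge. Let $l$ be the Lipschitz constant of that gauge. Then $\kappa(\xi)\ge\langle a,\xi\rangle_+$ for some $\|a\|=l$, so $wl\le\sqrt{2\pi}$. A convex function bounded above by $2w(1+l\|\xi\|)$ is $2wl$-Lipschitz. Finally, Gaussian concentration gives $\|\kappa-\mathbb E\kappa\|_{L^4}\le2l$. ∎

**Lemma 3.** *For $\|u\|\le R$, let*
$$P_u(\xi)=\langle\xi,u\rangle+\frac{\langle\xi,u\rangle^2-\|u\|^2}{8LR}-4(\|\xi\|^2-n).$$
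*Then $\mathbb E[\phi P_u]\le-2\big(\mathbb E\phi-\phi(u/2)\big)+4\theta$.*

*Proof.* Put $\bar\phi(a)=\mathbb E\phi(a+\xi)$, $H(a)=\nabla^2\bar\phi(a)$, and $\omega=\theta/R$. Gaussian integration by parts gives
$$\nabla\bar\phi(0)=\mathbb E[\phi\xi],\qquad H(0)=\mathbb E[\phi(\xi\xi^\top-I)],\qquad H(a)=\mathbb E[\nabla\phi(a+\xi)\xi^\top].$$

For a unit vector $v$, let $q(a)=\omega+e^{\|a\|^2/2}v^\top H(a)v$. The distributional derivative $\partial_v^2\phi$ is a nonnegative measure. Therefore $q$ is the Laplace transform of a nonnegative measure, and $\ln q$ is convex. On $\mathbb B$ we have $\omega\le q\le11$, so $|\ln q(a)-\ln q(0)|\le L\|a\|$ there. Consequently,
$$\tfrac12H(0)-\omega I\preceq H(a)\preceq2H(0)+\omega I\qquad\text{for }\|a\|\le1/(2L).$$

Let $s=1/(LR)$ and $\psi(r)=\bar\phi(ru/2)$. Averaging the supporting-hyperplane inequality at $su/2+\xi$ gives
$$\begin{aligned}\phi(u/2)&\ge\psi(s)+(1-s)\psi'(s)-\operatorname{tr}H(su/2)\\&=\psi(0)+\psi'(0)+\int_0^s(1-r)\psi''(r)\,dr-\operatorname{tr}H(su/2)\\&\ge\mathbb E\phi+\tfrac12\langle\nabla\bar\phi(0),u\rangle+\frac{u^\top H(0)u}{16LR}-2\operatorname{tr}H(0)-2R\omega .\end{aligned}$$
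The last line equals $\mathbb E\phi+\frac12\mathbb E[\phi P_u]-2\theta$. ∎

**Lemma 4.** *Algorithm 2 returns an $\varepsilon$-minimizer with probability at least $2/3$. Hence $Q(X,\varepsilon)\le Cn^3\varepsilon^{-2}\ln^4(2n/\varepsilon)$.*

*Proof.* Let $x^*$ minimize $G$, and put $\Delta_t=G(x_t)-G(x^*)\in[0,1]$. Consider the $2n$ comparators $z=(1-2\theta)x^*\pm\theta e_i$. They lie in $(1-\theta)X$ and satisfy $G(z)\le G(x^*)+2\theta$. Define
$$\Psi_t(z)=\|z-x_t\|_{A_t}^2-32LR\ln\det A_t .$$
Let $\tau$ be the first time that some comparator has $\|z-x_t\|_{A_t}>R$, capped at $T$. Then $\tau\ge1$.

Fix $t<\tau$ and put $u=A_t^{1/2}(z-x_t)$. The projection is nonexpansive, so
$$\|z-x_{t+1}\|^2_{A_{t+1}}\le u^\top(I+M)u+2\eta\bar W\langle\xi,u\rangle+2\eta^2\bar W^2\|\xi\|^2 .$$
Also $\ln\det(I+M)\ge\operatorname{tr}M-\|M\|_F^2$. Therefore
$$\Psi_{t+1}(z)-\Psi_t(z)\le2\eta\bar WP_u(\xi)+S_t,\qquad S_t=2\eta^2\bar W^2\|\xi\|^2+32LR\|M\|_F^2 .$$

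Condition on the past. Lemma 2 and Cauchy–Schwarz give $\mathbb E[W^2h(\xi)]\le C\|h\|_{L^2}$ for any $h$. Since $R\ge n$, we have $\|P_u\|_{L^4}\le CR$. It follows that $\mathbb ES_t\le C\eta^2n=C\eta\theta$ and $\mathbb E[\bar W^2P_u^2]\le CR^2$. The truncation error satisfies
$$\mathbb E|(W-\bar W)P_u|\le2\beta\,\mathbb E[W^2(\|\xi\|^2+1)|P_u|]\le C\beta nR\le C\theta .$$

Next, $\kappa(u/2)=1$, so $\phi(u/2)\le w(G(x_t)+G(z))/2$. Jensen's inequality and $G\ge1$ give $\mathbb E\phi\ge\max\{wG(x_t),1\}$. If $1/4\le w\le1$, the first term yields $\mathbb E\phi-\phi(u/2)\ge\Delta_t/8-\theta$. If $w<1/4$, the second yields the stronger bound $1/2$. By Lemma 3,
$$\Psi_{t+1}(z)-\Psi_t(z)\le-\tfrac12\eta\Delta_t+C\eta\theta+S_t+m_t(z),\tag{3}$$
where $m_t(z)$ is a martingale difference with conditional variance at most $C\eta^2R^2$.

We have $T\eta\theta\le2c_0R^2$ and $T\eta^2R^2\le2c_0R^4/n$. Apply Markov's inequality to $\sum_{t<\tau}S_t$ and Chebyshev's inequality to each of the $2n$ stopped martingales. For small $c_0$, with probability at least $2/3$, the last three terms of (3) sum over $t<\tau$ to at most $R^2/2$ for every comparator.

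At time $\tau-1$, each pair of comparators gives $\theta\|e_i\|_{A_{\tau-1}}\le R$. By Hadamard's inequality, $\ln\det A_{\tau-1}\le2nL$, and so $\ln\det A_\tau\le3nL$. Summing (3), we obtain
$$\|z-x_\tau\|_{A_\tau}^2+\frac\eta2\sum_{t<\tau}\Delta_t\le n^2+96nL^2R+\frac{R^2}2<R^2 .$$
Thus $\tau=T$ and $\frac1T\sum_t\Delta_t\le2\theta/c_0=\varepsilon/2$. Convexity and $F=2G-3$ finish the proof. ∎

### C.3 Proof of Theorem 1

If $\lambda$ is an optimal multiplier at $x$ with $\|\lambda\|\le B$, then
$$V(x')\le\max_y\ell(y,\lambda;x')\le V(x)+\sigma(1+B)\|x-x'\|.$$
So $U/K$ is convex and $(1/\operatorname{diam}X)$-Lipschitz. Moreover, $|U|\le\sigma D\le K$.

By Lemma 1, each level of (2) has second moment $O(K^2)$ and expected cost $O(1)$. The levels are independent and their means telescope. Thus $\hat U(x)$ has expected cost $O(J)$, second moment $O(K^2J)$, and bias $b(x)$ with $|b(x)|\le CK2^{-J/2}$.

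For the analysis only, let $\tilde U=\hat U-2^Jb(x)I$, where $I\sim\mathrm{Bernoulli}(2^{-J})$ is independent. This estimate is unbiased and has second moment at most $C_1^2K^2J$ for an absolute constant $C_1$. Dividing by $C_1K\sqrt J$ makes it a value oracle.

Run the chosen method at accuracy $\varepsilon/(8C_1K\sqrt J)$, and let $N_0$ be its query budget. By Lemma 4 and the choice of $J$, we have $N_02^{-J}\le1/12$. The runs on $\hat U$ and $\tilde U$ therefore agree with probability at least $11/12$. Stop a run, returning an arbitrary point, if it would exceed $CN_0J$ oracle calls. By Markov's inequality, this has probability at most $1/12$. Each candidate is thus an $\varepsilon/8$-minimizer of $V$ with probability at least $1/2$.

By Lemma 1, Chebyshev's inequality, and Hoeffding's inequality, each score is within $\varepsilon/16$ of its target except with probability $2^{-J}$. Hence $V(\hat x)-V^*\le\varepsilon/4$ except with probability $(J+1)2^{-J}\le\varepsilon/(4K)$. Since $V-V^*\le K$, we get $\mathbb EV(\hat x)-V^*\le\varepsilon/2$.

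In the last step, Lemma 1 bounds both $\mathbb E|f(\hat x,\bar y)-V(\hat x)|$ and $\mathbb E\|g(\hat x,\bar y)_-\|$ by $\min(\varepsilon,\delta)/2$. The output is therefore an $(\varepsilon,\delta)$-SE in expectation. The total cost is $O(J^2N_0+J^2K^2/\varepsilon^2+K^2/\delta^2)$, and Algorithm 2 has $N_0=O(n^3K^2J^5/\varepsilon^2)$. ∎

### C.4 Proof of Proposition 1

Let $X=Y=[-1,1]$ and $f=x^2/2+4\delta sy$, with a uniformly random sign $s$. The oracle reports the value and gradient of $x^2/2+4sy/\delta$ with probability $\delta^2$, and those of $x^2/2$ otherwise. This game is regular. After at most $1/(2\delta^2)$ calls, the sign is still unseen with probability at least $1/2$. Hence $\mathbb E[V(x)-f(x,y)]\ge2\delta$. ∎

### C.5 Proof of Theorem 2

Given $F$ and its value oracle, we build a game whose oracle we can simulate. The follower's best response will encode $x$, and $F$ will enter only through a decoder with a very small derivative. Below, "poly" means bounded by a fixed power of $2n/(r_0\varepsilon_0)$, and derivatives are measured in operator norm.

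*Smoothing.* Put $\alpha=\varepsilon_0/100$ and $s=\alpha r_0/4$. On $X+s\mathbb B$, define
$$\tilde F(x)=\mathbb EF\big((1-\alpha)x+s(u_1+u_2+u_3)\big),$$
where the $u_i$ are independent and uniform in $\mathbb B$. This function is convex, is within $\alpha$ of $F$ on $X$, and has three continuous poly derivatives.

One query gives an unbiased estimate of $\tilde F$ with $L^2$ norm at most $1$. Taking $u_1$ uniform on the sphere and multiplying the answer by $(1-\alpha)nu_1/s$ gives an unbiased estimate of $\nabla\tilde F$ with $L^2$ norm at most $n/s$.

*Encoding.* Let $q=n+4$, $k=\lceil(4nq/s)^2\rceil$, and $h=4/\sqrt k\le s/(nq)$. Define the unit vector
$$a(x)=\bigotimes_{i=1}^n\big(\cos(x_i/4),\sin(x_i/4)\big)^{\otimes k}.$$
Its first two derivatives are poly. For $x,w\in2\mathbb B$,
$$e^{-\|x-w\|^2/h^2}\le\langle a(x),a(w)\rangle=\prod_i\cos^k\frac{x_i-w_i}4\le e^{-\|x-w\|^2/(2h^2)}.\tag{4}$$

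*Decoding.* Let $Y$ be the ball of radius $1.1$ in this tensor space. For $y\in Y$ and $w\in X+2h\mathbb B$, put $\omega_y(w)=(\langle y,a(w)\rangle-0.9)_+$ and
$$Z(y)=\int\omega_y^q\,dw,\qquad \bar w(y)=\frac1{Z(y)}\int w\,\omega_y^q\,dw .$$
If $\omega_y(w)$ and $\omega_y(w')$ are positive, then $\|a(w)+a(w')\|\ge1.8/1.1$, so $\langle a(w),a(w')\rangle\ge1/3$. By (4), the support of $\omega_y$ has diameter at most $2h$.

For $x\in X$, translation invariance and symmetry show that $Z(a(x))$ is a constant $Z_0$ and that $\bar w(a(x))=x$. Also $\omega_{a(x)}\ge1/20$ on $x+(h/5)\mathbb B$. Every support therefore has volume at most $200^qZ_0$.

Let $\nu=(Z/Z_0)^{1/q}\le40$. Where $\nu\ge1/2$, Hölder's inequality gives $\int\omega_y^{q-j}\,dw\le400^jZ$ for $j\le3$. On this region, $\nu$ and $\bar w$ consequently have three poly derivatives, and
$$\|\nabla\nu\|=\frac{\nu\|\nabla Z\|}{qZ}\le C,\qquad\|\nabla\bar w\|=\frac qZ\Big\|\int(w-\bar w)a(w)^\top\omega_y^{q-1}dw\Big\|\le Cqh\le\frac{Cs}n .$$

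Define $\varphi(y)=\chi(1/\nu(y))\tilde F(\bar w(y))$, with $\varphi=0$ where $\nu\le1/2$. Then $\varphi$ has three continuous poly derivatives, and $\varphi(a(x))=\tilde F(x)$ on $X$. By the product rule and the last display, two value queries give unbiased estimates of $\varphi$ and $\nabla\varphi$ with second moments $O(1)$.

*The game.* Let $f_0(x,y)=\alpha\|x\|^2-\frac M2\|y-a(x)\|^2$, with $M$ a sufficiently large poly quantity. Then $f_0+\varphi$ is concave in $y$. For $\|z\|\le1.05$, let
$$e(z)=\max_{y\in Y}\{\varphi(y)-\tfrac M2\|y-z\|^2\}.$$
The maximizer is interior and satisfies $y=z+\nabla\varphi(y)/M$. Hence $\nabla e(z)=\nabla\varphi(y)$ and $\nabla^2e(z)=\nabla^2\varphi(y)(I-\nabla^2\varphi(y)/M)^{-1}$. It follows that $e-\varphi$ and its first two derivatives are at most $\mathrm{poly}/M$. So
$$\max_y(f_0+\varphi)=\tilde F(x)+\alpha\|x\|^2+(e-\varphi)(a(x))$$
is convex on $X$ and within $3\alpha$ of $F$.

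Put $\rho=\varepsilon/\alpha$ and $f=\rho(f_0+\varphi)$. The oracle reports $\rho f_0$ and its gradient exactly. With probability $\rho^2$, it adds $1/\rho$ times the estimates of $\varphi$ and $\nabla\varphi$. This oracle is unbiased, and the bound on $\varepsilon$ makes the game regular.

An algorithm that solves the game with $N$ calls returns $x$ with $\mathbb EF(x)-\min F\le2\alpha+6\alpha=0.08\varepsilon_0$. Simulating it takes at most $2N\rho^2$ value queries in expectation. Stop the simulation if it would exceed $8N\rho^2$ queries. By Markov's inequality, we obtain an $\varepsilon_0$-minimizer except with probability $0.08+0.25<1/3$. Thus $Q(X,\varepsilon_0)\le8N\rho^2$. ∎

### C.6 Proof of Theorem 3

The minimizer will lie near a hidden direction $v$. Outside a small ball, a radial wall masks the slope toward $v$. Inside it, the slope is visible only through a hidden coordinate $j$ of the follower.

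*Parameters.* For a large absolute constant $C_1$, set
$$\gamma=20\varepsilon,\qquad D_0=\sqrt{\frac\gamma{8\mu}},\qquad\tau=C_1\sqrt{\frac{\ln(1/\varepsilon)}n}\le\frac1{16},\qquad\rho=\max\{16\tau,\sqrt\mu\},\qquad s=\frac{2\gamma}\rho .$$
Let $X=D_0\mathbb B$ and write $x=D_0u$. Fix a unit vector $v$ and an index $j\in\{1,\dots,k\}$, with $k$ chosen below. Put $t=\langle v,u\rangle$, $u_\perp=u-tv$, and
$$\Phi(u)=\chi\Big(\frac{\|u\|}{3\rho}\Big)\frac u\rho,\qquad r=\langle v,\Phi(u)\rangle,\qquad e(u)=-\gamma t\Big(1-\chi\Big(\frac{\|u\|}{3\rho}\Big)\Big)\chi\Big(\frac{\|u_\perp\|}\rho\Big).$$
Then $\|\Phi\|\le6$. The function $q=e-\gamma\rho r$ satisfies $|q|\le\gamma$, and it equals $-\gamma t$ when $\|u_\perp\|\le\rho$.

Let $h(r)=\max_{0\le p'\le1}\{p'(r-\tau)-\tau p'^2/2\}$. This function is convex and $1$-Lipschitz, vanishes for $r\le\tau$, and has a $(1/\tau)$-Lipschitz derivative. Substituting $p=\theta(1-p')$ shows that, for $\theta>0$,
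$$\max_{0\le p\le\theta}\Big\{p(2\tau-r)-\frac{\tau p^2}{2\theta}\Big\}-\theta h(r)=\theta\Big(\frac{3\tau}2-r\Big).\tag{5}$$

*The uncoupled game.* The follower chooses $b\in[0,1]$, $w\in(1-b)\mathbb B$, and $p^\pm\in\mathbb R_+^k$ with $\|p^\pm\|_1\le\theta_\pm:=1\pm b/2$. Define $f_0=\frac\gamma{16}\|u\|^2+s\langle w,u\rangle-\gamma(1-b)$ and
$$f=f_0-(\langle v,w\rangle-\tau)_+^2+b\,e(u)+\gamma\rho\sum_\pm\Big[p_j^\pm(2\tau\mp r)-\frac{\tau(p_j^\pm)^2}{2\theta_\pm}-\theta_\pm h(\pm r)\Big].$$
This is concave in the follower's variables. By (5),
$$V=3\gamma\rho\tau+\frac\gamma{16}\|u\|^2+\max_{b,w}\big\{s\langle w,u\rangle-(\langle v,w\rangle-\tau)_+^2-\gamma(1-b)+b\,q(u)\big\}.$$

If $\|u_\perp\|>\rho$, replacing $(b,w)$ by $(0,w+bu_\perp/\|u_\perp\|)$ does not decrease the maximand, because $s\rho=2\gamma$ and $|q|\le\gamma$. The same holds with $-\gamma t$ in place of $q$. We may therefore replace $q$ by $-\gamma t$ at every $u$ without changing $V$. The maximum is then over affine functions of $u$. Since $\frac\gamma{16}\|u\|^2=\frac\mu2\|x\|^2$, the function $V$ is $\mu$-strongly convex.

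At $u=v$, we have $V-3\gamma\rho\tau\le\gamma/16+s\tau+s^2/4-\gamma\le-11\gamma/16$. If $|t|\le\tau$, taking $b=1$ gives $V-3\gamma\rho\tau\ge-\gamma/16$. Thus
$$|\langle v,u\rangle|\le\tau\quad\Longrightarrow\quad V(x)-V^*\ge\gamma/2=10\varepsilon.\tag{6}$$

The first and second derivatives of $f$ in $y$ are $O(1)$. The derivatives $\nabla_uf$ and $\nabla^2_{uy}f$ are $O(\gamma/\rho)=O(D_0)$. Finally, $\nabla^2_{uu}f=O(\gamma/\rho^2+\gamma/(\rho\tau))$ almost everywhere, where the second term comes only from $h$. The first term is $O(D_0^2)$. If $n\le1/\mu$, then $\tau\ge\sqrt\mu$ and the second is too. In this case $f$ has $O(1)$ gradient and smoothness in $(x,y)$.

*The coupled game.* If $n>1/\mu$, we use constraints to move $h$ to the follower's variables. Add variables $z^\pm\in9\mathbb B$ and $(\zeta,\zeta_0)\in\mathbb R^{2n+1}$ with $\|\zeta\|\le\zeta_0\le1$. Replace $h(\pm r)$ by $h(\langle v,z^\pm\rangle/\theta_\pm)$, subtract $2\gamma\rho\zeta_0$ from $f_0$, and impose
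$$g=\gamma\rho\,(\zeta+\Delta,\ \zeta-\Delta)\ge0,\qquad\Delta=\big(z^+-\theta_+\Phi(u),\ z^-+\theta_-\Phi(u)\big).$$
The objective remains concave in $y$, since perspectives of $h$ are convex. The constraints are affine in $y$ and hold strictly when $\Delta=0$ and $\zeta>0$.

The replacement changes the objective by at most $2\gamma\rho\|\Delta\|$, and $\gamma\rho\|\Delta\|\le\gamma\rho\zeta_0+\|g_-\|$. The new objective is therefore at most $V(x)+2\|g_-\|$. It attains $V(x)$ with $\Delta=0$ and $\zeta_0=0$. So the marginal function is unchanged, and the minimax theorem gives an optimal multiplier of norm at most $2$.

The new $h$ terms have smoothness $O(\gamma\rho/\tau)=O(\gamma+\gamma\sqrt{\mu n})=O(1)$. The Jacobian of $g$ has Frobenius norm $O(\gamma\sqrt n/D_0)=O(\sqrt{n\gamma\mu})=O(1)$. For $\|\lambda\|\le1$, the smoothness of $\langle\lambda,g\rangle$ is $O(\gamma/(\rho D_0^2))=O(1)$.

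*The oracle.* Call a point *quiet* if $p_j^\pm\le\rho\tau D_0$ and $|\langle v,a\rangle|\le\tau\|a\|/20$ for each of the vectors $a=u,w,z^+,z^-$ that is present.

Near a quiet point, the $h$ terms and the penalty on $w$ vanish. So does $e$, because $|t|\ge\|u\|/2>0$ on its support. Only the terms containing $p_j^\pm$ remain in $f-f_0$. At the quiet point, their value and their gradient in $(x,y)$ are $O(\gamma\rho\tau)$.

Let $P=(\gamma\rho\tau)^2\ge\varepsilon^6$. At a quiet point, the oracle reports the value and gradient of $f_0+(f-f_0)/P$ with probability $P$, and those of $f_0$ otherwise. At other points it is exact, and it always reports $g$ and $\nabla g$ exactly. It is unbiased with second moments $O(1)$, so the game is regular.

*Conclusion.* Draw $v$ and $j$ uniformly, and consider an algorithm making $N\le1/(10P)$ calls. First run it on the exact oracle for $(f_0,g)$, which does not depend on $(v,j)$. By spherical concentration and $\|p^+\|_1+\|p^-\|_1\le2$, some query or the output fails to be quiet with probability at most
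$$(N+1)\Big(8e^{-n\tau^2/800}+\frac2{k\rho\tau D_0}\Big)\le\frac1{10},$$
for sufficiently large $C_1$ and $k$.

With probability at least $9/10$, none of the oracle's $N$ coins succeeds. So, with probability at least $4/5$, the true run coincides with this run and has a quiet output. By (6), some $(v,j)$ gives $\mathbb EV(x)-V^*\ge8\varepsilon$, which rules out an $(\varepsilon,\varepsilon)$-SE in expectation. Finally,
$$\frac1{10P}\ge\frac{c\,n\min\{n,1/\mu\}}{\varepsilon^2\ln^2(1/\varepsilon)}.\qquad∎$$
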